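# Quantized Primal-Dual Algorithms over Noisy Links in Quadratic Network Utility Maximization: A Universal Convergence Bound and Conditions for Its Attainment

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the mean square convergence of the primal-dual algorithm for quadratic network utility maximization when the quantized variables cross discrete memoryless channels. Nekouei, Nair and Alpcan bounded the error decay exponent for noiseless links in terms of the aggregate data rate. We prove a bound for arbitrary links, with or without feedback, in which data rates are replaced by Gallager functions. It implies the earlier bound, and over erasure links it can improve on it by an arbitrarily large factor, even after rates are replaced by capacities. We then show that the new bound is the optimal exponent in two cases. The first covers a class of error-detecting links that contains all erasure channels. The second covers arbitrary channels of positive capacity once the number of constraints exceeds an explicit threshold. Both optimality results assume time-invariant links, an initial state with finite moments of all orders, and feedback of all channel outputs to the encoders. The schemes have memory, decode the uplinks jointly, and depend on the problem data.

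## I. INTRODUCTION

In network utility maximization (NUM) [1], a resource allocation problem is split between agents, who hold the utility functions, and a *system*, which holds the constraints. Under the primal-dual algorithm, the agents report their decisions and the system returns prices. The links carrying these messages limit how fast the algorithm can converge.

Data rate is only part of this limit. A link that drops or corrupts symbols occasionally delivers almost nothing for a long period. Such periods are exponentially rare, but the error is also meant to be exponentially small, so they can dominate its mean square. A bound stated in terms of rates or capacities does not capture this effect.

### Literature Survey

Nekouei, Nair and Alpcan [2] considered $M$ agents with quadratic utilities of curvatures $a_i<0$, $N$ equality constraints, and noiseless links of aggregate rate $R_{\mathcal Q}$. For step sizes tending to $\mu^*$, they showed that the primal-dual error $\epsilon_k$ satisfies

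$$\liminf_{k\to\infty}\frac1k\log \mathbb E\|\epsilon_k\|^2\ \ge\ \frac{2}{M+N}\Big(\sum_{i=1}^M\log(1+\mu^*a_i)-R_{\mathcal Q}\Big).\tag{1}$$

The journal version [3] extends (1) to strongly concave utilities and quantizers with memory. It also gives separate primal and dual bounds, and a rate-independent bound for a subclass of zoom-in quantizers. Linear convergence with finitely many bits is established for other algorithms in [4], [5], and optimal contraction factors for quantized gradient descent are studied in [6]. These results concern noiseless links.

In control, Nair and Evans [7] found the noiseless data rate needed for a prescribed decay rate. Minero *et al.* [8] treated links with random rates, and Sahai and Mitter [9] showed that Shannon capacity does not characterize moment stability.

The closest information-theoretic results concern a single link. Merhav [11] used the Gallager function to bound the moments of a parameter estimation error. Sahai [10] used it to bound fixed-delay reliability with feedback. He attained his bound for erasure channels and for channels that can carry error-free flow control, while his scheme for generic channels leaves a gap.

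### Contributions

We keep the optimization problem and update rule of [2], and allow each of the $M+1$ links to be noisy.

1. Theorem 1 bounds the mean square error at every time, for arbitrary discrete memoryless links. For time-invariant links it bounds the exponent below by $-\Theta$, where $\Theta$ is the value of a finite-dimensional program.
2. Theorem 2(a) shows that $-\Theta$ is optimal for error-detecting links. These include erasure links with any packet sizes and loss probabilities.
3. Theorem 2(b) gives optimality for arbitrary channels when $\Theta$ is below an explicit channel constant. For identical binary symmetric links, $N\ge45$ suffices at every crossover probability.

Theorem 2 assumes finite initial moments and uses the full class of schemes in Section II-A, including output feedback.

The proofs adapt several known ideas. The converse uses Gallager's optimality condition [12], whose compatibility with feedback appears in [13]. The block code uses the iterative list reduction of Ahlswede [14] and of Ooi and Wornell [15]. The scheduler is related to back-pressure and exponential rules [16], [17]. Part (b) combines rewinding [18] with specially protected control messages [19].

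Section II sets out the model and Section III states the results. Section IV evaluates an example, and Section V concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

Agent $i$ has utility $U_i(x^i)=\frac{a_i}{2}(x^i)^2+c_ix^i$ with $a_i<0$. The problem is

$$\text{maximize }\sum_{i=1}^M U_i(x^i)\quad\text{subject to } Ax=b,$$

where $A\in\mathbb R^{N\times M}$ has rank $N<M$ and columns $A_1,\dots,A_M$. The quantized primal-dual algorithm is

$$\begin{aligned}x^i_{k+1}&=x^i_k+\mu_k\big(a_ix_k^i+c_i-A_i^\top Q_k^\lambda\big),\\ \lambda_{k+1}&=\lambda_k+\mu_k\big(AQ_k^x-b\big),\end{aligned}\tag{2}$$

where $Q_k^x$ and $Q_k^\lambda$ are the received versions of the primal and dual variables. Let $(x^*,\lambda^*)$ be the optimal pair, and write

$$e_k=x_k-x^*,\qquad \ell_k=\lambda_k-\lambda^*,\qquad \epsilon_k=(e_k,\ell_k).$$

Norms are Euclidean and logarithms are natural. We assume the following throughout.

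- The step sizes converge to $\mu^*$, and both $\mu_k$ and $\mu^*$ lie in $(0,\min_i1/|a_i|)$.
- The initial state $(x_0,\lambda_0)$ has a density with finite differential entropy.

These are the assumptions of [2], except that we exclude the endpoint $\min_i 1/|a_i|$, at which a logarithm in (1) is infinite. Put

$$\beta_{i,k}=-\log(1+\mu_ka_i),\qquad \beta_i=-\log(1+\mu^*a_i),$$

and number the agents so that $\beta_1\le\dots\le\beta_M$. With $D_k=\operatorname{diag}(1+\mu_ka_i)$, the optimality conditions turn (2) into

$$e_{k+1}=D_ke_k-\mu_kA^\top(Q_k^\lambda-\lambda^*),\qquad \ell_{k+1}=\ell_k+\mu_kA(Q_k^x-x^*).\tag{3}$$

We write $\Lambda_k=D_{k-1}\cdots D_0$.

Call agent $i$ *unsteerable* if $A_i\in\operatorname{span}\{A_j:j\ne i,\ a_j=a_i\}$. Let $\beta^\circ$ be the least $\beta_i$ among unsteerable agents, with $\beta^\circ=\infty$ if there are none.

### A. The Structure of Links and Quantizers

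The links are indexed by $\mathcal L=\{1,\dots,M,\lambda\}$. Link $i$ is the uplink of agent $i$. Link $\lambda$ is the downlink, whose output is common to all agents. At time $k$, link $l$ is one use of a channel $W_{l,k}(v|u)$ with finite alphabets. Channel noises are independent of each other, across links and times, and of the initial state. The links are *time-invariant* if $W_{l,k}=W_l$ for all $k$.

**Definition 1.** A *scheme* consists of measurable maps of the following form.

- The input of uplink $i$ at time $k$ is a function of $x_0^i$ and the outputs of all links before time $k$.
- The downlink input at time $k$ is a function of $\lambda_0$ and the outputs of all links before time $k$.
- $Q_k^x$ is a function of the uplink outputs up to time $k$.
- $Q_k^\lambda$ is a function of the downlink outputs up to time $k$.

The maps may depend on the problem data, the step sizes and the channels.

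By (2), each encoder can compute the current and past values of its own variable. Encoders are free to ignore the feedback. The quantizers of [2] and [3] are therefore schemes over noiseless links.

For a channel $W$, an input law $P$ and $\rho\ge0$, the Gallager function is

$$E_W(\rho,P)=-\log\sum_v\Big(\sum_uP(u)W(v|u)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_W(\rho)=\max_PE_W(\rho,P).$$

The function $E_W(\cdot,P)$ is nonnegative, nondecreasing and concave, and $E_W(\rho)\le\rho\,\mathsf C(W)$, where $\mathsf C$ denotes capacity [12, Sec. 5.6]. We abbreviate $E_{W_{l,k}}$ to $E_{l,k}$ and $E_{W_l}$ to $E_l$. A link that carries $R$-bit packets and erases each with probability $p$ has

$$E_W(\rho)=-\log\big(p+(1-p)2^{-\rho R}\big).\tag{4}$$

## III. CONVERGENCE ANALYSIS

As in [2], the *error decay exponent* (EDE) of a scheme is $\liminf_k\frac1k\log\mathbb E\|\epsilon_k\|^2$. Our bound assigns a weight to each variable and a price to each link.

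**Definition 2.** A pair $w,\rho\in[0,2]^{\mathcal L}$ is *admissible* if

$$w_\lambda+\sum_{i=1}^Mw_i=2,\qquad \max\Big\{w_i,\frac{w_\lambda}{N}\Big\}\le\rho_i+\rho_\lambda\quad(1\le i\le M).$$

For time-invariant links, let

$$\Theta_1=\min_{(w,\rho)\text{ admissible}}\Big\{\sum_{i=1}^Mw_i\beta_i+\sum_{l\in\mathcal L}E_l(\rho_l)\Big\},\qquad \Theta=\min\{\Theta_1,2\beta^\circ\}.\tag{5}$$

The sum $\rho_i+\rho_\lambda$ is the price of a round trip through agent $i$. It appears because a variable can be corrected only by messages arriving from the other side.

**Theorem 1.** There is a constant $C$, depending only on $M$, $N$ and the law of $\epsilon_0$, such that for every scheme, every admissible pair and every $k\ge1$,

$$\log\mathbb E\|\epsilon_k\|^2\ge-\frac{k+1}{k}\sum_{t=0}^{k-1}\Big(\sum_{i=1}^Mw_i\beta_{i,t}+\sum_{l\in\mathcal L}E_{l,t}(\rho_l)\Big)-C\log(k+1).\tag{6}$$

For time-invariant links, every scheme has EDE at least $-\Theta$.

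*Proof:* Given in Appendix I. ∎

To compare with (1), take $\rho_l=1/(M+N)$ on every link, $w_i=2/(M+N)$ and $w_\lambda=2N/(M+N)$. Then

$$\mathrm{EDE}\ge-\frac{2}{M+N}\sum_{i=1}^M\beta_i-\limsup_{k\to\infty}\frac1k\sum_{t<k}\sum_{l\in\mathcal L}E_{l,t}\Big(\frac1{M+N}\Big).$$

For noiseless links this is (1) with $R_{\mathcal Q}/2$ in place of $R_{\mathcal Q}$, so Theorem 1 contains (1).

Noise has a much larger effect. The choice $w_\lambda=2$, $\rho_\lambda=2/N$, with all other entries zero, gives

$$\Theta\le E_\lambda(2/N).\tag{7}$$

If the downlink erases packets with probability $p\in(0,1)$, then $\Theta\le\log(1/p)$ for every packet size. In contrast, the right side of (1) tends to $-\infty$ with the packet size, even if $R_{\mathcal Q}$ is replaced by the total capacity.

The program (5) has a closed form when the functions $E_l$ are concave. This holds for erasure and binary symmetric channels, where the uniform input is optimal for every $\rho$.

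**Corollary 1.** Suppose that the links are time-invariant and every $E_l$ is concave on $[0,\infty)$. With $r_m=2/(N+m)$, the number $\Theta$ is the least of

$$2\beta^\circ,\qquad \min_{i}\big\{2\beta_i+E_i(2)\big\},\qquad \min_{0\le m\le M}\Big\{r_m\sum_{i=1}^m\beta_i+\min\Big(E_\lambda(r_m),\sum_{i=1}^ME_i(r_m)\Big)\Big\}.$$

*Proof:* Given in Appendix II. ∎

The first term comes from a mode that no price signal can move. The second comes from a bad period on one uplink. The third comes from a bad period on the downlink, or on all uplinks, which delays the dual variables and the $m$ slowest agents together.

### A. Schemes that attain the bound

**Definition 3.** A channel $W$ is *error-detecting* if it has inputs $u_0,u_1$ such that the set of ambiguous outputs

$$\{v:W(v|u_0)W(v|u_1)>0\}$$

has probability at most $e^{-E_W(2)}$ under each of these inputs.

By (4), every erasure channel is error-detecting. So is every channel with two inputs whose output supports are disjoint.

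For general time-invariant links, let $\tau_l$ be the largest total variation distance between two rows of $W_l$, and put $\tau=\min_l\tau_l$. Then $\tau>0$ exactly when every link has positive capacity.

**Theorem 2.** Suppose that the links are time-invariant and that $\epsilon_0$ has finite moments of all orders. Let $\theta>0$, and suppose that either

- (a) every link is error-detecting and $\theta<\Theta$, or
- (b) $\theta<\min\{\Theta,\tau^2/32\}$.

Then some scheme satisfies $\mathbb E\|\epsilon_k\|^2=O(e^{-\theta k})$.

Consequently, the infimum of the EDE over all schemes equals $-\Theta$ if every link is error-detecting or if $\Theta\le\tau^2/32$.

*Proof:* Given in Appendix III. ∎

These schemes have summable mean square errors, so they converge to the optimum almost surely. By (7), the condition $\Theta\le\tau^2/32$ holds whenever $\tau>0$ and

$$N\ge64\,\mathsf C(W_\lambda)/\tau^2.$$

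A binary symmetric channel has capacity $\sum_{j\ge1}\tau^{2j}/(2j(2j-1))\le\tau^2\log2$. Thus, for identical binary symmetric links and $N\ge45$, Corollary 1 gives the optimal exponent under the hypotheses of Theorem 2.

The schemes send the digits of each initial error around the loop. In every block, each link serves the variable that is most urgent, using a code tuned to the current price. The construction uses $(x^*,\lambda^*)$, as the class of quantizers covered by (1) permits. Its purpose is to show that Theorem 1 cannot be improved, and it is not proposed as a practical solver.

## IV. NUMERICAL RESULTS

We use the dimensions and packet sizes of the example in [2]: $M=5$, $N=3$, two bits on each uplink and six on the downlink. We choose $1+\mu^*a_i=0.9,0.8,0.7,0.6,0.5$, a Gaussian initial state, and any $A$ of rank three with nonzero columns. Each link erases packets with probability $p$.

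The table evaluates the formulas directly. Its third column is the weaker bound obtained from Corollary 1 when each $E_l(\rho)$ is replaced by $\rho\,\mathsf C(W_l)$.

| $p$ | Bound (1) with total capacity | Corollary 1 with capacities | Optimal EDE $-\Theta$ |
|---|---|---|---|
| 0 | −3.24 | −1.51 | −1.51 |
| 0.1 | −2.97 | −1.41 | −1.32 |
| 0.5 | −1.86 | −0.92 | −0.63 |
| 0.9 | −0.75 | −0.26 | −0.10 |

The gap between the last two columns is the cost of atypical channel behavior. The downlink is the bottleneck in every row, and the minimizing $m$ for $\Theta$ is $5,4,1,0$, respectively.

## V. CONCLUSION

We have bounded the mean square convergence of the quantized primal-dual algorithm for quadratic NUM over arbitrary discrete memoryless links. For time-invariant links with output feedback and finite initial moments, the bound is optimal for error-detecting links, and for all links when $\Theta\le\tau^2/32$. We have not determined whether it can be attained for the remaining channels, without feedback, or by memoryless quantizers. Theorem 1 remains valid in each of those cases.

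## APPENDIX I: PROOF OF THEOREM 1

By (3), the vector $z=(\Lambda_k^{-1}e_k,\ell_k)\in\mathbb R^{M+N}$ has the form

$$z=\big(e_0+f(\text{downlink outputs}),\ \ell_0+f'(\text{uplink outputs})\big),\tag{8}$$

where only outputs before time $k$ occur. The functions $f,f'$ take finitely many values. If $\mathbb E\|\epsilon_0\|^2=\infty$, then $\mathbb E\|\epsilon_k\|^2=\infty$ and there is nothing to prove. Otherwise, finite entropy implies that the relative entropy $K_0$ of the law of $\epsilon_0$ with respect to the standard Gaussian law is finite.

We use the change-of-measure inequality

$$\mathbb E_{P_1}\log F\le \mathsf D(P_1\|P_2)+\log\mathbb E_{P_2}F\qquad(F\ge0),\tag{9}$$

which follows from Jensen's inequality.

**Lemma 1.** For every channel $W$ and $\rho\ge0$, there are a channel $\tilde W$ and an output law $\nu$ such that, for every input $u$, both divergences below are finite and

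$$\mathsf D\big(\tilde W(\cdot|u)\,\|\,W(\cdot|u)\big)+\rho\,\mathsf D\big(\tilde W(\cdot|u)\,\|\,\nu\big)\le E_W(\rho).$$

*Proof:* For $\rho=0$, take $\tilde W=W$ and $\nu$ uniform. Otherwise let $P$ maximize $E_W(\rho,P)$, and put

$$\alpha=\frac1{1+\rho},\qquad g(v)=\sum_uP(u)W(v|u)^\alpha,$$

$$Y=\sum_vg(v)^{1+\rho}=e^{-E_W(\rho)},\qquad Y_u=\sum_vW(v|u)^\alpha g(v)^\rho.$$

Moving $P$ toward the point mass at $u$ cannot decrease $Y$. The derivative in this direction is $(1+\rho)(Y_u-Y)$, so $Y_u\ge Y$.

Set $\tilde W(v|u)=W(v|u)^\alpha g(v)^\rho/Y_u$ and $\nu=g^{1+\rho}/Y$. Wherever $\tilde W>0$, both $W$ and $\nu$ are positive, and

$$\log\frac{\tilde W}{W}+\rho\log\frac{\tilde W}{\nu}=\rho\log Y-(1+\rho)\log Y_u\le-\log Y.$$

Averaging under $\tilde W(\cdot|u)$ proves the lemma. ∎

Apply Lemma 1 to every $W_{l,t}$ with parameter $\rho_l$. Let $\mathbb P$ be the joint law of $\epsilon_0$ and the outputs before time $k$. Let $\tilde{\mathbb P}$ be the law obtained from the same scheme and initial law over the channels $\tilde W_{l,t}$. Writing $u_{l,t}$ for the inputs, define

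$$B_l=\sum_{t<k}\tilde{\mathbb E}\,\mathsf D\big(\tilde W_{l,t}(\cdot|u_{l,t})\,\|\,\nu_{l,t}\big).$$

The chain rule for relative entropy and Lemma 1 give

$$\mathsf D(\tilde{\mathbb P}\|\mathbb P)+\sum_l\rho_lB_l\le\sum_{t<k}\sum_lE_{l,t}(\rho_l).\tag{10}$$

**Lemma 2.** Put

$$L_j=\tilde{\mathbb E}\log^+\frac1{|z_j|},\qquad B_l'=\frac{k+1}{k}\big(B_l+K_0+(M+N)\log(2k+3)\big).$$

Then

$$\sum_{j=1}^{M+N}L_j\le B_\lambda',\qquad \sum_{j=1}^{M+N}L_j\le\sum_{i=1}^MB_i',\qquad L_i\le B_i'\quad(i\le M).$$

*Proof:* Let $\phi(s)=\max\{1,|s|^{-k/(k+1)}\}$. A standard Gaussian variable $\zeta$ has density below one. Hence, for every real $s$,

$$\mathbb E\phi(\zeta+s)\le1+\int_{-1}^1|t|^{-k/(k+1)}dt=2k+3.\tag{11}$$

For $S\subseteq\mathcal L$, obtain $\mathbb P^S$ from $\tilde{\mathbb P}$ by two changes. Make $\epsilon_0$ standard Gaussian, and draw the outputs of each link $l\in S$ independently from $\nu_{l,t}$, ignoring its inputs. The chain rule gives

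$$\mathsf D(\tilde{\mathbb P}\|\mathbb P^S)=K_0+\sum_{l\in S}B_l.$$

Take $S=\{\lambda\}$. Only the downlink encoder reads $\lambda_0$, so under $\mathbb P^S$ the vector $\ell_0$ is independent of $e_0$ and all outputs jointly. In addition, $e_0$ is independent of the downlink outputs. Integrating first over $\ell_0$ and then over $e_0$, we get from (8) and (11)

$$\mathbb E^S\prod_{j=1}^{M+N}\phi(z_j)\le(2k+3)^{M+N}.\tag{12}$$

Take $S=\{1,\dots,M\}$. Now $e_0$ is independent of $\ell_0$ and all outputs jointly, and $\ell_0$ is independent of the uplink outputs. Integrating in the opposite order gives (12) again.

Take $S=\{i\}$. Then $e_0^i$ is independent of all outputs, so $\mathbb E^S\phi(z_i)\le2k+3$.

Since $\tilde{\mathbb E}\log\phi(z_j)=\frac{k}{k+1}L_j$, the three claims follow from (9). ∎

The weights sum to two, so

$$\|\epsilon_k\|^2\ge\prod_{i=1}^M|e_k^i|^{w_i}\prod_{j=1}^N|\ell_k^j|^{w_\lambda/N}.$$

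Let $\underline\rho=\min_{1\le i\le M}\rho_i$. Admissibility and Lemma 2 yield

$$\begin{aligned}-\tilde{\mathbb E}\log\|\epsilon_k\|^2-\sum_{t<k}\sum_iw_i\beta_{i,t}
&\le\sum_{i\le M}w_iL_i+\frac{w_\lambda}{N}\sum_{j>M}L_j\\
&\le(\rho_\lambda+\underline\rho)\sum_{j=1}^{M+N}L_j+\sum_{i\le M}(\rho_i-\underline\rho)L_i\\
&\le\sum_l\rho_lB_l'.\end{aligned}$$

By (9), $\log\mathbb E\|\epsilon_k\|^2\ge\tilde{\mathbb E}\log\|\epsilon_k\|^2-\mathsf D(\tilde{\mathbb P}\|\mathbb P)$. Combining these inequalities with (10) and $\mathsf D\ge0$ proves (6). For time-invariant links it follows that $\mathrm{EDE}\ge-\Theta_1$.

Finally, let agent $i$ be unsteerable. There is a unit vector $h$, supported on $\{j:a_j=a_i\}$, with $Ah=0$. By (3),

$$h^\top e_k=\exp\Big(-\sum_{t<k}\beta_{i,t}\Big)h^\top e_0.$$

Since $e_0$ has a density, $\mathbb E(h^\top e_0)^2>0$. Hence $\mathrm{EDE}\ge-2\beta_i$. ∎

## APPENDIX II: PROOF OF COROLLARY 1

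The value $2\beta_i+E_i(2)$ is attained by $w_i=\rho_i=2$. The terms indexed by $m$ are attained by $w_\lambda=Nr_m$ and $w_1=\dots=w_m=r_m$, with price $r_m$ either on the downlink or on every uplink. In each case the other entries are zero.

Conversely, take an admissible pair and split its prices into the following parts:

- price $\rho_\lambda$ on the downlink;
- price $\underline\rho$ on every uplink;
- for each $i$, price $\rho_i-\underline\rho$ on uplink $i$.

By admissibility, $w$ splits into corresponding nonnegative parts. A part of the first two kinds, with price $r$, has $w_i\le r$ and $w_\lambda\le Nr$. A part of the third kind is supported on $i$, with weight at most its price.

Discard the parts of zero weight, and rescale the weights and price of each remaining part so that its total weight is two. The original pair dominates a convex combination of the rescaled parts. The objective in (5) is concave and nondecreasing, so its value is at least its least value on a rescaled part.

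A rescaled part of the third kind costs at least $2\beta_i+E_i(2)$. For the other kinds we have $r\ge r_M$, and $\sum_iw_i\beta_i$ is minimized by filling $w_\lambda,w_1,w_2,\dots$ in that order. This minimum equals $r_m\sum_{i\le m}\beta_i$ at $r=r_m$, is affine between consecutive $r_m$, and vanishes for $r\ge r_0$. After a concave nondecreasing function of $r$ is added, the least value occurs at some $r_m$. ∎

## APPENDIX III: PROOF OF THEOREM 2

### A. Reduction to the delivery of bits

Let $\psi(s)=\frac12+\frac1\pi\arctan s$. *Stream* $i$ is the binary expansion of $\psi(e_0^i)$. Stream $\lambda$ interleaves the expansions of the $N$ numbers $\psi(\ell_0^j)$. Put $d_i=1$ for $i\le M$, $d_\lambda=N$ and $\beta_\lambda=0$.

Each stream makes two hops. Stream $i$ crosses uplink $i$ and then the downlink, ending at the decoder that produces $Q^\lambda$. Stream $\lambda$ crosses the downlink and then the uplinks, ending at the decoder that produces $Q^x$.

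Using the outputs before time $k$, the final decoder of stream $i\in\mathcal L$ holds a finite bit string. Let $q_i(k)$ be $(\log2)/d_i$ times the length of its longest correct prefix. Define

$$Z_k=\max_{i\in\mathcal L}e^{-2(\beta_ik+q_i(k))}.$$

**Lemma 3.** Suppose that $\mathbb EZ_k=O(e^{-\theta'k})$, where $0<\theta'\le2\beta^\circ$. Then, for every $\theta<\theta'$, some scheme has $\mathbb E\|\epsilon_k\|^2=O(e^{-\theta k})$.

*Proof:* Fix $\delta>0$. For each coordinate, the decoder reads its bits as a number in $[0,1]$, projects it onto $\psi([-e^{\delta k},e^{\delta k}])$, and applies $\psi^{-1}$. This gives estimates $\hat e_k$ of $e_0$ and $\hat\ell_k$ of $\ell_0$. The entries of $\hat e_k$ for unsteerable agents are then set to zero.

On the projection interval, $\psi^{-1}$ has Lipschitz constant $\pi(1+e^{2\delta k})$. On the event $\|\epsilon_0\|\le e^{\delta k}$, each estimated coordinate of stream $i$ therefore has error $O(e^{2\delta k-q_i(k)})$. Off this event the error is $O(\|\epsilon_0\|)$. Since all moments are finite, this case contributes less than any decaying exponential to the mean square. Using $(\Lambda_k)_{ii}=e^{-\beta_ik+o(k)}$ and $\theta'\le2\beta^\circ$, we obtain

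$$\mathbb E\|\Lambda_k(e_0-\hat e_k)\|^2+\mathbb E\|\ell_0-\hat\ell_k\|^2\le e^{-(\theta'-4\delta)k+o(k)}.\tag{13}$$

Let $A^+$ be a right inverse of $A$, set $\hat\ell_{-1}=0$, and choose

$$Q_k^x=x^*-\mu_k^{-1}A^+(\hat\ell_k-\hat\ell_{k-1}).$$

Then $\ell_{k+1}=\ell_0-\hat\ell_k$.

For the primal variables, let $D=\lim D_k$ and let $\mathcal R$ be the range of $[A^\top,DA^\top,\dots,D^{M-1}A^\top]$. By polynomial interpolation, $\mathcal R$ is spanned by the restrictions of vectors $A^\top u$ to the classes of equal curvature. It is therefore invariant under every $D_k$, and it contains the coordinate vector of every steerable agent.

The $M$-step input-to-state map of (3), started at time $k$, takes values in $\mathcal R$ and converges to a map onto $\mathcal R$. So it has uniformly bounded right inverses on $\mathcal R$ for all $k\ge k_0$, for some $k_0$.

Use $Q^\lambda=\lambda^*$ before time $k_0$. At each time $k=k_0,k_0+M,\dots$, choose the next $M$ values of $Q^\lambda$ so that they add

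$$\Lambda_{k+M}(\hat e_{k-M}-\hat e_k)\in\mathcal R$$

to the state, where $\hat e_{k_0-M}$ is read as zero. By induction, $e_{k+M}=\Lambda_{k+M}(e_0-\hat e_k)$. At the intermediate times the state is

$$O\big(\|\Lambda_k(e_0-\hat e_{k-M})\|+\|\Lambda_k(e_0-\hat e_k)\|\big).$$

The claim follows from (13) with $\delta$ small. ∎

### B. A block code of random throughput

We build the code for error-detecting links and for an auxiliary model needed in Subsection D. In the *$H$-assisted* model, time is divided into windows of $H$ steps. On each link, a window carries either $H$ ordinary channel uses or one noiseless bit, as the protocol dictates. Noiseless bits are seen by all encoders, like other outputs. In this model, the lengths $n$ and $T$ below are multiples of $H$.

A *group* is the downlink, or a set of uplinks whose encoders know a common bit string. Let $\mathcal U_l$ be the input alphabet of link $l$.

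**Lemma 4.** Suppose that the links are error-detecting or $H$-assisted. Fix $\delta>0$ and a header length $h_0$. For all sufficiently large $T$, every group $S$ and every $\rho\in[0,2]$ admit a $T$-step code with the following properties. It begins by sending an $h_0$-bit header. It delivers, without error, a prefix of the string whose length $G$, measured in nats, is known to the receiver. For every string and header,

$$0\le G\le T\sum_{l\in S}\log|\mathcal U_l|,\qquad \mathbb Ee^{-\rho G}\le\exp\Big(-T\Big(\sum_{l\in S}E_l(\rho)-\delta\Big)\Big).$$

*Proof:* Put $\delta'=\delta/(M+2)$, $s_l=(E_l(\rho)-\delta')^+$ and $s=\sum_{l\in S}s_l$. If $s=0$, the expectation bound is trivial for the code below. So assume $s>0$, in which case $s\le\sum_{l\in S}E_l(\rho)-\delta'$.

*Short messages.* An error-detecting link sends a bit by repeating $u_0$ or $u_1$ until the output is unambiguous. If $s_l>0$, the exponential moment of order $s_l$ of this duration is at most

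$$\sum_{t\ge1}e^{-(t-1)E_l(2)}e^{s_lt}\le\frac{e^{E_l(2)}}{1-e^{-\delta'}}.$$

To send $h$ bits, every link of the group sends all of them separately, and the group stops as soon as one link finishes. Its duration $\sigma$ is the minimum of independent durations $\sigma_l$, so $s\sigma\le\sum_{l:s_l>0}s_l\sigma_l$. Hence

$$\mathbb Ee^{s\sigma}\le K_1^h,\tag{14}$$

where $K_1$ does not depend on $\rho$, $h$ or the message. In the assisted model $\sigma=hH$, and (14) holds again.

*Rounds.* After the header, the code runs in rounds. Regard the group as one product channel $W$ with input alphabet $\mathcal U$. Approximate the product of optimal input laws by a type $P$ with denominator $n$. By uniform continuity,

$$E_W(\rho,P)\ge\sum_{l\in S}E_l(\rho)-o(1)\qquad(n\to\infty),$$

uniformly in $\rho\in[0,2]$. The type class $\mathcal T\subseteq\mathcal U^n$ of $P$ satisfies $P^n(\mathcal T)\ge(n+1)^{-|\mathcal U|}$ [20, Sec. 11.1].

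A round sends $n$ words $\mathbf u_1,\dots,\mathbf u_n\in\mathcal T$, the first of which is fixed. When $\mathbf u_j$ produces the output $\mathbf v_j$, let $\mathcal S_j\subseteq\mathcal T$ be the set of words having the same joint type with $\mathbf v_j$ as $\mathbf u_j$. Feedback lets the encoders compute this set. By a fixed injection, $\mathbf u_{j+1}\in\mathcal T$ encodes the rank of $\mathbf u_j$ in $\mathcal S_j$ together with the next

$$\big\lfloor\log_2(|\mathcal T|/|\mathcal S_j|)\big\rfloor$$

bits of the string.

The round ends with a short message, of fixed length $h=O(n\log n)$, containing $\mathbf u_{n+1}$ and the $n$ joint types. The receiver then knows every $\mathcal S_j$. Working backward, it recovers $\mathbf u_n,\dots,\mathbf u_1$ and all the encoded bits.

*Throughput of a round.* Put $\alpha=1/(1+\rho)$ and $g(\mathbf v)=\sum_{\mathbf u}P^n(\mathbf u)W^n(\mathbf v|\mathbf u)^\alpha$. Restricting this sum to $\mathcal S_j$ gives

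$$g(\mathbf v_j)\ge\frac{|\mathcal S_j|}{|\mathcal T|}\,P^n(\mathcal T)\,W^n(\mathbf v_j|\mathbf u_j)^\alpha.$$

Conditionally on everything before $\mathbf u_j$ is sent, it follows that

$$\mathbb E\Big(\frac{|\mathcal S_j|}{|\mathcal T|}\Big)^\rho\le P^n(\mathcal T)^{-\rho}\sum_{\mathbf v}W^n(\mathbf v|\mathbf u_j)^\alpha g(\mathbf v)^\rho\le P^n(\mathcal T)^{-1-\rho}e^{-nE_W(\rho,P)}.$$

For the last step, note that the sum over $\mathbf v$ is the same for all words of $\mathcal T$, by permutation symmetry. Its $P^n$-average over $\mathcal U^n$ is $e^{-nE_W(\rho,P)}$.

Rounding the number of bits costs a factor of at most $2^\rho\le4$ per word. If a round delivers $G'$ nats and lasts $t'$ steps, (14) therefore gives

$$\mathbb E\big[e^{-\rho G'+st'}\,\big|\,\text{past}\big]\le e^{-\delta'n^2+o(n^2)}\le1\tag{15}$$

for a sufficiently large $n$ that does not depend on $\rho$ or $S$. Fix this $n$.

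*Throughput of the block.* A round that is unfinished at time $T$ is discarded. Let $t_0$ be the end of the header, $t_j$ the end of round $j$, and $G_j$ the total delivered in the first $j$ rounds. By (14) and (15), both $\mathbb Ee^{st_0}$ and $\mathbb Ee^{-\rho G_j+st_{j+1}}$ are bounded by a constant $K_2$ independent of $j$, $\rho$ and $T$. Thus

$$\mathbb Ee^{-\rho G}\le\mathbb P(t_0>T)+\sum_{j=0}^T\mathbb E\big[e^{-\rho G_j}\mathbf 1\{t_{j+1}>T\}\big]\le(T+2)K_2e^{-sT}.$$

Since $s\ge\sum_{l\in S}E_l(\rho)-(M+1)\delta'$, the expectation bound holds for large $T$. Each transmitted word draws at most $n\log|\mathcal U|$ nats from the string, which gives the bound on $G$. ∎

### C. Scheduling, and the proof of part (a)

**Lemma 5.** Suppose that the links are error-detecting or $H$-assisted. For every $0<\theta'<\Theta_1$, there is a protocol with $\mathbb EZ_k=O(e^{-\theta'k})$ whose decoders only append correct bits to their strings.

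*Proof:* Use blocks of length $T>M+1$, and put

$$B=1+\beta_M+\sum_l\log|\mathcal U_l|,\qquad \eta=(BT)^{-2},\qquad K=BT+\eta^{-1}\log T.$$

*Task* $(i,j)$ is the transmission of stream $i\in\mathcal L$ over hop $j\in\{1,2\}$. At the start $k$ of a block, let $G_{ij}$ be the number of nats that this task has delivered. All encoders know these numbers from the outputs. Define

$$s_{i1}=\beta_ik+\frac{G_{i1}}{d_i}-K,\qquad s_{i2}=\beta_ik+\frac{G_{i2}}{d_i},$$

$$V=-\frac1\eta\log\sum_{i,j}e^{-\eta s_{ij}},\qquad \xi_{ij}=e^{-\eta(s_{ij}-V)}.$$

Then $\xi$ is a probability vector. Also $V\le\min_i s_{i2}$, so $Z_k\le e^{-2V}$.

Call task $(i,2)$ *starved* if $G_{i1}-G_{i2}<BT$. A starved task has $s_{i2}-s_{i1}>K-BT$, and hence $\xi_{i2}\le1/T$. Let $\bar\xi$ be $\xi$ conditioned on the tasks that are not starved. Its total variation distance from $\xi$ is at most $(M+1)/T$.

Give task $(i,j)$ the price $2\bar\xi_{ij}/d_i$. Uplink $i$ can serve $(i,1)$ or $(\lambda,2)$. The downlink can serve $(\lambda,1)$ or any $(i,2)$ with $i\le M$. Each link $l$ takes a task of highest price among those it can serve, preferring its first-hop task in a tie. Call this price $\rho_l$.

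No starved task is chosen, so every sender has enough bits for the block. Links with the same task form a group and use Lemma 4 at their common price. Several uplinks can share task $(\lambda,2)$ because all agents receive the downlink.

Every header states the whole assignment. Until the first header is completed on a given side, all links on that side are still sending headers. Afterward the decoder on that side knows the groups. Each decoder can therefore parse the block from its own outputs.

Put $w_i=2(\bar\xi_{i1}+\bar\xi_{i2})$ for $i\in\mathcal L$. These weights sum to two. The choice of prices gives $w_i\le\rho_i+\rho_\lambda$ and $w_\lambda/N\le\rho_i+\rho_\lambda$ for each agent $i$. Thus $(w,\rho)$ is admissible.

Let $\Delta_{ij}\in[0,BT]$ be the increase in $s_{ij}$ during the block, and let $V^+$ be the new value of $V$. Hoeffding's lemma [21] gives

$$V^+-V=-\frac1\eta\log\sum_{i,j}\xi_{ij}e^{-\eta\Delta_{ij}}\ge\xi\cdot\Delta-\frac{\eta(BT)^2}{8}\ge\bar\xi\cdot\Delta-K_3,$$

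where $K_3=1+(M+1)B$ does not depend on $T$. If group $S$ has price $\rho_S$ and delivers $G_S$ nats, then

$$2\bar\xi\cdot\Delta=T\sum_{i\le M}w_i\beta_i+\sum_S\rho_SG_S.$$

Given $\epsilon_0$ and the past, the groups evolve independently. Lemma 4 and (5) therefore yield

$$\mathbb E\big[e^{-2V^+}\,\big|\,\epsilon_0,\text{past}\big]\le e^{-2V}\exp\big(2K_3-T(\Theta_1-(M+1)\delta)\big).$$

Choose $\delta$ small and then $T$ large, so that the last factor is at most $e^{-\theta'T}$. The initial value of $V$ is a constant, and $Z_k$ is nonincreasing. Iteration proves the lemma. ∎

Lemmas 3 and 5, with $\theta<\theta'<\Theta$, prove part (a).

### D. Arbitrary channels, and the proof of part (b)

Fix $\theta<\theta'<\min\{\Theta,\tau^2/32\}$. For each $H$, Lemma 5 gives an $H$-assisted protocol with

$$\mathbb EZ_k^{\rm as}\le K_He^{-\theta'k}.$$

Extend its maps to invalid histories arbitrarily, keeping the decoders append-only. We simulate this protocol on the real links, at first using shared randomness.

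*Control words.* For link $l$, choose inputs $u_+,u_-$ and a $\pm1$-valued function $f$ of the output with

$$\mathbb E[f|u_+]-\mathbb E[f|u_-]=2\tau_l.$$

There are four control words: 0, 1, BACK and WAIT. For each link, window and control word, draw fresh independent uniform signs $\varsigma_1,\dots,\varsigma_H$. The word is sent as $u_{\varsigma_1},\dots,u_{\varsigma_H}$.

The receiver classifies a window as the first control word for which

$$\frac1H\sum_{j=1}^H\varsigma_jf(v_j)\ge\frac{\tau_l}{2},$$

and as DATA if there is none. For a transmitted control word, the summands are independent with mean $\tau_l$. For any other control word they are independent uniform signs, whatever was transmitted. By Hoeffding's inequality [21], each test fails with probability at most $e^{-H\tau_l^2/8}$.

Call a window *erroneous* if it is misclassified on some link. Given $\epsilon_0$ and the past, this has probability at most

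$$\varepsilon=4(M+1)e^{-H\tau^2/8}.\tag{16}$$

*Two stacks.* The uplink decoder and the downlink decoder each keep a stack of windows, identified by their time indices. After each window, a decoder acts as follows.

1. If one of its links reports BACK, it removes the top entry, if there is one.
2. Otherwise, if one of its links reports WAIT, it does nothing.
3. Otherwise, it pushes the window, with its outputs and classifications.

It obtains its bit strings by running the assisted decoder on its stack.

Through feedback, every encoder knows both stacks. It also knows which windows were misclassified on its own link. The encoders act as follows.

- If the stacks differ, a side whose stack extends beyond their common prefix sends BACK on all its links. A side whose stack equals the common prefix sends WAIT.
- If the stacks agree, an encoder sends BACK when some stacked window was misclassified on its link. Otherwise it sends the next window of the assisted protocol, computed from the stacked history. Noiseless bits are sent as the words 0 and 1.

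*Progress.* A window in the common prefix is *good* if neither it nor any window below it is erroneous. Let $g$ be the number of good windows, and let $j_1$ be the number of other windows in the common prefix. Let $j_2$ be the larger of the two excess lengths of the stacks over that prefix. Put

$$\Psi=g-3j_1-j_2.$$

A window without error increases $\Psi$ by at least one:

- If $j_2>0$, it decreases $j_2$ by one and leaves $g$ and $j_1$ unchanged.
- If $j_2=0<j_1$, some encoder sends BACK. Then $j_1$ falls by one, $g$ is unchanged, and $j_2$ becomes at most two.
- If $j_1=j_2=0$, it increases $g$ by one.

An erroneous window decreases $\Psi$ by at most three:

- If the common prefix grows, the stacks were equal and remain equal, and $j_1$ rises by one.
- If the common prefix shrinks, $g$ falls by at most one, $j_1$ does not rise, and $j_2$ rises by at most two.
- Otherwise only $j_2$ changes, and it rises by at most one.

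After $t$ windows, of which $F$ are erroneous, we therefore have

$$g\ge\Psi\ge t-4F.\tag{17}$$

*Comparison with the assisted protocol.* A *pattern* $\omega$ records, for each of the first $t$ windows, whether it was erroneous and which action each decoder took. There are at most $18^t$ patterns. A pattern determines $F$ and the indices $t_1<\dots<t_g$ of the windows that are good at the end.

For any sequence $o_1,\dots,o_g$ of window outputs of the assisted model, we claim that

$$\mathbb P\big(\omega,\ \text{window }t_j\text{ yields }o_j\text{ for all }j\,\big|\,\epsilon_0\big)\le\varepsilon^F\prod_{j=1}^g\mathbb P^{\rm as}(o_j\,|\,\epsilon_0,o_1,\dots,o_{j-1}).\tag{18}$$

To prove this, condition on the windows in time order. Each erroneous window contributes a factor of at most $\varepsilon$, by (16). Just before window $t_j$, both stacks equal $(t_1,\dots,t_{j-1})$ and contain no error, so every encoder follows the assisted protocol. The probability of obtaining $o_j$ without misclassification is then at most its probability in the assisted model. Every other window contributes at most one.

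Both final stacks begin with the good windows, and the assisted decoders only append bits. Hence, for $tH\le k<(t+1)H$, the real $Z_k$ is at most $Z_{gH}^{\rm as}$ evaluated on those windows. By (17) and (18),

$$\mathbb EZ_k\le\sum_\omega\varepsilon^FK_He^{-\theta'H(t-4F)}\le K_H\big(72(M+1)\big)^te^{-\theta'Ht},$$

where the last step uses $\varepsilon e^{4\theta'H}\le4(M+1)$.

Take $\theta''\in(\theta,\theta')$, and choose $H$ so large that $H^{-1}\log(72(M+1))<\theta'-\theta''$. Then $\sum_ke^{\theta''k}\mathbb EZ_k<\infty$. By Fubini's theorem, the corresponding sum of conditional expectations is finite for almost every realization of the signs. Fixing one such realization gives a deterministic protocol with $\mathbb EZ_k=O(e^{-\theta''k})$. Lemma 3 now proves part (b).

When $\Theta>0$, the last assertion of Theorem 2 follows from Theorem 1 by letting $\theta\uparrow\Theta$. When $\Theta=0$, the constant messages $Q^x_k=x^*$ and $Q^\lambda_k=\lambda^*$ attain EDE zero. ∎
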